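\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\beta^\star}
\newcommand{\gs}{\gamma^\star}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Limits of stability selection in sparse GLARMA models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine how far tuning can improve the standard stability selection step proposed by Gomtsyan, L\'evy-Leduc, Ouadah and Sansonnet for sparse GLARMA models. With $p$ covariates, this step applies the Lasso to random halves of $p+1$ pseudo-observations. We let it discard any fraction $\delta$ of them, and we work with fixed $p$, a $\sqrt n$-consistent quadratic approximation of the log-likelihood and penalties above the noise level. We first construct, for $5\le s\le p/2$, a model with $s$ active covariates and a nearly scalar information matrix in which no such penalty and no threshold recover the support if $\delta\ge\min(1/2,12/s)$, although the plain Lasso does. Its active covariates have selection frequency at most $e^{-s\delta/16}$. We then show that both orders are optimal. For small penalties, selection is consistent under the irrepresentable condition when $s\delta$ is small, and the frequency of each active covariate is at least $e^{-Cs\delta}$ for every information matrix when $\delta\le2/3$ and $p\ge Cs$. The last bound rests on a compressed sensing inequality which needs no incoherence. If the coefficients of an $s$-sparse vector in any orthonormal basis are erased independently with probability $\delta\le3/4$, then basis pursuit recovers the vector with probability at least $(1-\delta)^{300s}$.
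\end{abstract}

\maketitle

\section{Introduction}

Time series of counts are recorded in epidemiology, finance and genomics, often together with many covariates of which only a few matter. The GLARMA models studied in \cite{DDS03,DDS05} describe such data by a Poisson regression corrected by past residuals. To select their covariates, Gomtsyan, L\'evy-Leduc, Ouadah and Sansonnet \cite{GLOS} replace the log-likelihood by a quadratic approximation and write it as a least-squares criterion, with one row for each eigenvector of the Hessian. They then run the Lasso on random halves of the rows and keep the covariates which are often selected. This step, called standard stability selection, also appears in the extended version \cite{GLOSB} and in the negative binomial method of \cite{G23}. These papers assess it by simulation. Sign consistency is studied in \cite{GLOS23}, for independent Poisson observations and without subsampling.

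Stability selection is due to Meinshausen and B\"uhlmann \cite{MB} and was refined in \cite{SS}. Its error bounds concern subsamples of independent and identically distributed observations, so they do not cover the rows just described. The closest negative result that we know is that of Faletto and Bien \cite{FB}: two highly correlated proxies of a latent variable may share the votes, so that each has frequency close to $1/2$ and a weaker covariate is ranked first. There, the difficulty comes from collinearity. In our examples the Lasso on all the rows is consistent, and the failure comes from subsampling alone.

Fitting a sparse vector to some of its coefficients in an orthonormal basis is also the subject of compressed sensing. Cand\`es and Romberg \cite{CR} obtain recovery with high probability when the basis is incoherent, which means that all its entries are small. The recent work \cite{Chen} reaches linear sparsity for such bases and random supports. Nothing forces the eigenvectors of a Hessian to be incoherent, and we shall need a bound which holds for every basis and every support.

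We use the model of \cite{GLOS}. Let $x_t=(1,x_{t,1},\dots,x_{t,p})'$ and let $\mathcal G_t$ be the $\sigma$-field generated by $x_1,\dots,x_t,Y_1,\dots,Y_{t-1}$. Given $\mathcal G_t$, the count $Y_t$ is Poisson with mean $\mu_t=\exp(W_t(\theta^\star))$, where $\theta^\star=(\bs,\gs)$ and, for $\theta=(\beta,\gamma)$,
\begin{equation}\label{eq:model}
W_t(\theta)=\beta'x_t+\sum_{j=1}^q\gamma_jE_{t-j}(\theta),\qquad E_t(\theta)=Y_te^{-W_t(\theta)}-1,
\end{equation}
with $E_t(\theta)=0$ for $t\le0$. The active covariates are the elements of $T=\{j\ge1:\bs_j\ne0\}$, and $s=|T|\ge1$.

Our aim is to find what this selection step can achieve when the penalty, the threshold and the discarded fraction $\delta$ of the rows are all tuned. We keep $p$ fixed, grant the method a $\sqrt n$-consistent quadratic approximation and consider penalties above the noise level. In the worst case over nearly scalar information matrices, the largest fraction which can be discarded turns out to be of order $1/s$. In particular, for $5\le s\le p/2$, no tuning of the half-sampling rule of \cite{GLOS} is consistent over this class. For small penalties, $\delta\le2/3$ and $p/s$ large, the worst-case frequency of an active covariate is $\exp(-\Theta(s\delta))$. We also show that half-sampling can lose every active covariate with ordinary spherical covariates.

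Section \ref{sec:proc} recalls the procedure and Section \ref{sec:frame} sets out the assumptions. The examples are given in Section \ref{sec:neg} and the matching guarantees in Section \ref{sec:pos}. Section \ref{sec:num} evaluates the bounds in the dimensions used in \cite{GLOS}. All the proofs are gathered in Section \ref{sec:proofs}.

\section{Statistical inference}

\subsection{The selection procedure}\label{sec:proc}

Put $d=p+1$ and let $e_0,\dots,e_p$ be the canonical basis of $\R^d$. We write $u\cdot v$ for the scalar product and $\|\cdot\|$ for the Euclidean and operator norms. The log-likelihood is $L=\sum_{t=1}^n\ell_t$, where $\ell_t(\theta)=Y_tW_t(\theta)-e^{W_t(\theta)}$. Given an expansion point $\theta^{(0)}=(\beta^{(0)},\widehat\gamma)$, define
\[
\widehat H=-\frac1n\frac{\partial^2L}{\partial\beta\,\partial\beta'}(\theta^{(0)})=\sum_{i=1}^d\widehat\Lambda_i\widehat u_i\widehat u_i',
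\qquad
\widetilde\beta=\beta^{(0)}+(n\widehat H)^{-1}\frac{\partial L}{\partial\beta}(\theta^{(0)}),
\]
where $(\widehat u_i)$ is an orthonormal eigenbasis. The pseudo-design $\mathcal X$ of \cite{GLOS} has rows $(n\widehat\Lambda_i)^{1/2}\widehat u_i'$, and the pseudo-response is $\mathcal Y=\mathcal X\widetilde\beta$. After division by $n$, the Lasso criterion on a set $S$ of rows is thus
\begin{equation}\label{eq:lasso}
\frac12(b-\widetilde\beta)'\widehat H_S(b-\widetilde\beta)+\lambda\|b\|_1,
\qquad\widehat H_S=\sum_{i\in S}\widehat\Lambda_i\widehat u_i\widehat u_i'.
\end{equation}
Let $\widehat\beta^S(\lambda)$ be any minimizer. For a subsample size $m\in\{1,\dots,d\}$, the discarded fraction and the selection frequencies are
\[
\delta=1-\frac md,\qquad
\Pi_j=\binom dm^{-1}\#\big\{S:\ |S|=m,\ \widehat\beta^S_j(\lambda)\ne0\big\}.
\]
A covariate is kept when its frequency exceeds a threshold. In \cite{GLOS}, $m$ is half of $d$ and $\Pi_j$ is approximated by drawing subsamples at random.

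We study the criterion as it is stated in \cite{GLOS}, without standardizing the columns. The fast variant proposed there uses no subsampling and is not affected by our examples.

\subsection{Asymptotic framework}\label{sec:frame}

The model is fixed and $n$ tends to infinity. ``With high probability'' means with probability tending to one, and $c$ and $C$ denote positive universal constants. Our working assumption is that the quadratic approximation is accurate:
\begin{equation}\tag{R}
\Delta_n:=\|\widehat H-H\|+\|\widetilde\beta-\bs\|=O_P(n^{-1/2})\quad\text{for a positive definite matrix }H.
\end{equation}
We call $H$ the information matrix. The following auxiliary statement, in the spirit of \cite{DDS05}, supplies models in which (R) holds. It allows the ideal choice $\theta^{(0)}=\theta^\star$.

\begin{prop}\label{prop:reg}
Let $q=1$. Suppose that the $x_t$ are bounded and identically distributed, that $x_{t+1}$ is independent of $(\mathcal G_t,Y_t)$ and that $\E[x_1x_1']$ is invertible. Put $\underline\mu=\exp(\operatorname{ess\,inf}\bs\cdot x_1-\gs)$. If $\gs\ge0$, $\gs(1+2/\underline\mu)<1$ and $\theta^{(0)}-\theta^\star=O_P(n^{-1/2})$, then {\rm(R)} holds with
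\begin{equation}\label{eq:H}
H=\lim_{n\to\infty}\frac1n\sum_{t=1}^n\E\big[\mu_t\dot W_t\dot W_t'\big],\qquad\dot W_t=\frac{\partial W_t}{\partial\beta}(\theta^\star).
\end{equation}
\end{prop}

We fix a sequence $\lambda_n\to0$ with $\sqrt n\lambda_n\to\infty$ and consider the penalties $\lambda\ge\lambda_n$. This covers every choice from a grid whose smallest element is a fixed fraction of $\|\widehat H\widetilde\beta\|_\infty$, as in \cite{FHT}, since this quantity tends to $\|H\bs\|_\infty>0$.

Let $\sigma$ be the sign vector of $\bs$ and $A$ its support, which is $T$ or $T\cup\{0\}$. Let $K$ be the ratio of the largest to the smallest eigenvalue of $H$, and let
\[
\alpha=1-\|H_{A^cA}H_{AA}^{-1}\sigma_A\|_\infty .
\]
The irrepresentable condition of \cite{ZY} is $\alpha>0$. An orthonormal design has $K=\alpha=1$.

\subsection{Inconsistency results}\label{sec:neg}

Any model satisfying (R) with $p\ge10$ can be turned into a counterexample by an invertible affine change of its covariates. The counts are left unchanged, and $\bs$ and $\beta^{(0)}$ are expressed in the new coordinates.

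\begin{theo}\label{th:main}
Consider a model satisfying {\rm(R)} with at least one active covariate. Let $s$ be an integer with $5\le s\le p/2$ and let $\varepsilon>0$. After a suitable invertible affine change of the covariates, {\rm(R)} holds with $K\le1+\varepsilon$ and $\alpha\ge1-\varepsilon$, and there are exactly $s$ active covariates, all with the same coefficient. Moreover, there are an inactive covariate $k$ and a number $\bar\lambda>0$ such that, with high probability, the following hold for all $m$ and all $\lambda\ge\lambda_n$.
\begin{enumerate}
\item[(i)] $\max_{j\in T}\Pi_j\le(1-\delta)^{1+s/16}$, and this maximum is zero if $\lambda>\bar\lambda$.
\item[(ii)] If $m\le(d+1)/2$ or $s\delta\ge12$, then $\Pi_k\ge\max_{j\in T}\Pi_j$.
\item[(iii)] If $\delta\le2/3$ and $\lambda\le\bar\lambda$, then $\Pi_k\ge1-Ce^{-cs\delta}$.
\end{enumerate}
\end{theo}

In the range of (ii), any threshold which keeps an active covariate also keeps an inactive one. Since the statement is uniform, this remains true if the tuning depends on the data, or if the frequencies are maximized or averaged over the penalties. With half-sampling, $\lambda\le\bar\lambda$ and large $s$, the wrong covariate is selected in all but an exponentially small fraction of the subsamples, and the right ones in an exponentially small fraction.

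The next theorem shows that a loss of all the active covariates needs no special construction.

\begin{theo}\label{th:sphere}
Let $q=1$ and let $(x_{t,1},\dots,x_{t,p})$ be independent of the past and uniform on the sphere of radius $\sqrt p$. Fix $\bar\gamma\in(0,1)$ and $\bs_1,\dots,\bs_p$ with $s\ge2$. There is $\varepsilon_0>0$ with the following property. If
\[
0\le\gs\le\bar\gamma,\qquad\gs e^{-\bs_0}\le\varepsilon_0,\qquad\theta^{(0)}-\theta^\star=O_P(n^{-1/2}),
\]
then, with high probability, $\max_{1\le j\le p}\Pi_j\le1-\delta$ for all $m$ and all $\lambda\ge\lambda_n$. Moreover {\rm(R)} holds, with $\alpha=1$ if $\bs_0\ne0$.
\end{theo}

These covariates are centred, uncorrelated and of unit variance. The condition involving $\varepsilon_0$ holds when the dependence is weak or the counts are large. For $m\le d/2$, no covariate is kept at any threshold above $1/2$, which is the range of thresholds in the error bound of \cite{MB}. The reason is that the whole signal lies in two rows, as the next proposition states. The alignment of a weighted covariance matrix with the regression direction is familiar from principal Hessian directions \cite{Li}.

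\begin{prop}\label{prop:sphere}
In the setting of Theorem \ref{th:sphere}, with $\varepsilon_0$ small enough, {\rm(R)} holds and every orthonormal eigenbasis of $H$ contains two vectors spanning $\mathcal L=\operatorname{span}(e_0,\bs)$. On $\mathcal L^\perp$, the matrix $H$ acts as a scalar.
\end{prop}

\subsection{Consistency results}\label{sec:pos}

Neither the order $1/s$ nor the exponent $s\delta$ in Theorem \ref{th:main} can be improved.

\begin{theo}\label{th:pos}
Assume {\rm(R)}. There is $\lambda_0>0$, depending on $H$ and $\bs$, such that, with high probability, the following hold for all $m$ and all $\lambda\in[\lambda_n,\lambda_0]$.
\begin{enumerate}
\item[(i)] If $p\ge Cs$ and $\delta\le2/3$, then $\min_{j\in T}\Pi_j\ge e^{-Cs\delta}$.
\item[(ii)] If $\alpha>0$, the fraction of the subsamples for which $\widehat\beta^S(\lambda)$ does not have sign vector $\sigma$ is at most $(1+K/\alpha^2)(s+1)\delta$. When this bound is less than $1/2$, the threshold $1/2$ keeps exactly the active covariates.
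\end{enumerate}
\end{theo}

The case $\delta=0$ of (ii) is the usual sign consistency of the Lasso. It applies to the model of Theorem \ref{th:main} if $\varepsilon<1$, and to that of Theorem \ref{th:sphere} if $\bs_0\neq0$. Consider now the models satisfying (R) with $\alpha>0$ and $K/\alpha^2<3/2$, for given $5\le s\le p/2$. The procedure can be tuned to be consistent in all of them if $\delta\le1/(5s+5)$, and it cannot if $\delta\ge12/s$.

Part (i) requires no condition on $K$ or $\alpha$. It is derived from the following result, which may be of independent interest.

\begin{theo}\label{th:bp}
Let $u_1,\dots,u_d$ be any orthonormal basis of $\R^d$ and let $\beta$ have at most $s$ non-zero entries. Form $S$ by discarding each index independently with probability $\delta\le3/4$. With probability at least $(1-\delta)^{300s}$, the vector $\beta$ is the unique solution of
\begin{equation}\label{eq:bp}
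\text{minimize }\|b\|_1\quad\text{subject to }u_i\cdot b=u_i\cdot\beta\ \text{ for all }i\in S.
\end{equation}
\end{theo}

For the canonical basis and exactly $s$ non-zero entries, the probability equals $(1-\delta)^s$. Up to the constant in the exponent, no basis is therefore worse than the one in which the vector is sparse. In particular, no factor $\log d$ appears.

\section{Numerical illustration}\label{sec:num}

The experiments of \cite{GLOS} use $p=100$ with five or ten non-zero coefficients, and suggest the thresholds $0.7$ and $0.8$ for standard stability selection. The table gives our bounds for $p=100$, $s\in\{5,10\}$ and $m=50$. They are taken from the proofs and involve no simulation.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Model & Each active covariate & Covariate $k$, for $\lambda\le\bar\lambda$\\
\hline
Theorem \ref{th:main} & $\Pi_j\le\frac{50\cdot49}{101\cdot100}<0.243$ & $\Pi_k\ge\frac{2\cdot50\cdot51}{101\cdot100}>0.504$\\
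Theorem \ref{th:sphere} & $\Pi_j\le\frac{50}{101}<0.496$ & \\
\hline
\end{tabular}
\end{center}

In both models, the true positive rate at the suggested thresholds tends to zero. In the first one, with $\varepsilon=0.01$, Theorem \ref{th:pos} restores consistency when $m\ge97$ for $s=5$, and when $m\ge99$ for $s=10$. The simulations of \cite{GLOS} use a Fourier design, about which our examples make no claim.

\section{Proofs}\label{sec:proofs}

For $J\subset\{0,\dots,p\}$, we identify the subvector $b_J$ with the vector equal to $b$ on $J$ and to zero elsewhere, and we write $\one_J=\sum_{j\in J}e_j$. We use Hoeffding's inequality \cite{Hoe}: a binomial or hypergeometric count $X$ based on $r$ draws satisfies $\mathbb P(X\le\E X-ry)\le e^{-2ry^2}$ for $y>0$.

\subsection{Optimality conditions for Criterion (\ref{eq:lasso})}

\begin{lemma}\label{lem:kkt}
Assume {\rm(R)} and let $\eta\in(0,1)$. With high probability, there is an orthonormal eigendecomposition $H=\sum_i\Lambda_iu_iu_i'$ with the following property. Put $H_S=\sum_{i\in S}\Lambda_iu_iu_i'$. For every $S$, every $\lambda\ge\lambda_n$ and every minimizer $b$ of \eqref{eq:lasso}, the vector $g=H_S(\bs-b)$ satisfies
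\begin{equation}\label{eq:kkt}
|g_j|\le(1+\eta)\lambda,\qquad g_jb_j\ge(1-\eta)\lambda|b_j|\qquad(0\le j\le p).
\end{equation}
\end{lemma}

\begin{proof}
Order the eigenvalues of both matrices increasingly. By Weyl's inequality, $|\widehat\Lambda_i-\Lambda_i|\le\Delta_n$, so that $\|(H-\Lambda_iI)\widehat u_i\|\le2\Delta_n$. Hence $\widehat u_i$ lies within $O(\Delta_n)$ of the eigenspace of $H$ for $\Lambda_i$, with a constant depending only on $H$. When $\Delta_n$ is small, projecting on these eigenspaces and orthonormalizing within each of them gives an eigenbasis with $\|u_i-\widehat u_i\|=O(\Delta_n)$. Thus $\max_S\|\widehat H_S-H_S\|=O(\Delta_n)$.

Comparing the values of \eqref{eq:lasso} at $b$ and at $\widetilde\beta$ gives
\begin{equation}\label{eq:basic}
\tfrac12(b-\widetilde\beta)'\widehat H_S(b-\widetilde\beta)+\lambda\|b\|_1\le\lambda\|\widetilde\beta\|_1,
\end{equation}
so $b$ is bounded. By the Karush--Kuhn--Tucker conditions, $\widehat g=\widehat H_S(\widetilde\beta-b)$ satisfies \eqref{eq:kkt} with $\eta=0$. Finally $\|g-\widehat g\|=O(\Delta_n)=o_P(\lambda_n)$, uniformly in $S$, $\lambda$ and $b$.
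\end{proof}

We say that $u_i$ is \emph{kept} if $i\in S$ and \emph{discarded} otherwise. The vector $g$ is orthogonal to every discarded $u_i$.

\begin{lemma}\label{lem:zero}
Suppose that \eqref{eq:kkt} holds. Let $J$ be such that $\bs_J\ne0$, and put $v=\bs_J/\|\bs_J\|$. Suppose that the space $\mathcal E$ of the vectors supported in $J$ and orthogonal to $v$ is spanned by some of the $u_i$. If $|g\cdot v|\,\|v\|_\infty<(1-\eta)\lambda$, then $b_J=0$.
\end{lemma}

\begin{proof}
The orthogonal projection $P$ on $\mathcal E$ commutes with $H_S$, and $P\bs=0$. Hence $g\cdot Pb=-(Pb)'H_S(Pb)\le0$. Since $b_J=(v\cdot b)v+Pb$, we get
\[
(1-\eta)\lambda\|b_J\|_1\le g\cdot b_J\le(g\cdot v)(v\cdot b)\le|g\cdot v|\,\|v\|_\infty\|b_J\|_1.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

The idea is to spread the difference between the signal and covariate $k$ over about $s/16$ rows. Once any of these rows is lost, this difference can be imitated at a small $\ell_1$ cost by other inactive covariates.

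\subsubsection{Choice of the eigenvectors}

Put $r=\lceil s/16\rceil$ and $\rho=1+\sqrt8\,(r-1)/\sqrt r$. Then $r\le s/5$ and $\rho+1<\sqrt s$. The second inequality reads $2<\sqrt s$ for $r=1$. For $r\ge2$, it follows from $s>16(r-1)$ and
\[
\frac{\rho+1}{\sqrt{r-1}}=\sqrt{\frac{8(r-1)}r}+\frac2{\sqrt{r-1}}\le4,
\]
which is checked directly for $r=2,3$ and follows from $\sqrt8+2/\sqrt3<4$ for $r\ge4$. Choose $\eta>0$ so small that $\eta\sqrt{s+1}\le\varepsilon$ and that $\omega=(1+\eta)^2/(1-\eta)$ satisfies
\begin{equation}\label{eq:omega}
1<\omega\le5/4,\qquad(\rho+1)\omega<\sqrt s .
\end{equation}

As $s+1+r\le p$, we can choose disjoint subsets $T$, $\{k\}$ and $N$ of $\{1,\dots,p\}$ with $|T|=s$ and $|N|=r$. Define
\[
v=\frac{\one_T}{\sqrt s},\quad\bar e=\frac{\one_N}{\sqrt r},\quad h=\frac{v+e_k}{\sqrt2},\quad f=\frac{v-e_k}{\sqrt2},\quad f_i=e_i+\frac{f-\bar e}{\sqrt r}\quad(i\in N).
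\]
We have $f_i\cdot\bar e=0$ and $f_i\cdot f_l=e_i\cdot e_l-2/r+2/r$. Thus $\bar e$ and the $f_i$ form an orthonormal basis of $\mathcal M=\operatorname{span}(f,e_i:i\in N)$. We complete it by $h$, by an orthonormal basis of the vectors supported in $T$ and orthogonal to $v$, and by the $e_j$ with $j\notin T\cup\{k\}\cup N$, which include $e_0$. Let $G$ be a symmetric matrix with this eigenbasis and with distinct eigenvalues in $[1,1+\eta]$.

\subsubsection{Change of covariates}

Let $H^\circ$ and $\beta^\circ$ be the information matrix and the regression vector of the given model. Write $\beta^\circ=a_0e_0+y^\circ$ with $e_0'H^\circ y^\circ=0$. Since some covariate is active, $y^\circ\ne0$. Define $\kappa>0$ and $a_1>0$ by
\[
\kappa G_{00}=H^\circ_{00},\qquad\kappa a_1^2\,\one_T'G\one_T=(y^\circ)'H^\circ y^\circ.
\]
The pair $(e_0,a_1\one_T)$ has the same Gram matrix for the scalar product $\kappa G$ as the pair $(e_0,y^\circ)$ has for $H^\circ$. Completing both pairs into orthogonal bases, we obtain an invertible matrix $M$ with
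\[
M'H^\circ M=\kappa G,\qquad Me_0=e_0,\qquad M(a_1\one_T)=y^\circ.
\]
Replace $x_t$ by $M'x_t$, whose coordinate of index $0$ is still $1$. The new log-likelihood at $(\beta,\gamma)$ is the old one at $(M\beta,\gamma)$, so $\widehat H$ becomes $M'\widehat HM$ and $\widetilde\beta$ becomes $M^{-1}\widetilde\beta$. Hence (R) holds with $H=\kappa G$ and $\bs=a_0e_0+a_1\one_T$. Since the eigenvalues of $G$ lie in $[1,1+\eta]$, we have $K\le1+\eta$ and $\alpha\ge1-\eta\sqrt{s+1}$.

\subsubsection{Analysis of a subsample}

We work on the event of Lemma \ref{lem:kkt}. As the eigenvalues are distinct, its basis is the one constructed above, up to signs. Dividing $H$ by $\kappa$, the vectors $b$ and $\bs$ by $a_1$, and $\lambda$ by $\kappa a_1$ preserves \eqref{eq:kkt}. We may thus suppose that $\kappa=a_1=1$. In these units, put $\bar\lambda=(1+\eta)/(1-\eta)$, so that $\|g\|_\infty\le\omega$ for $\lambda\le\bar\lambda$. Put also $a=\bs\cdot h=\bs\cdot f=\sqrt{s/2}$.

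\emph{Step 1. If $h$ or one of the $f_i$ is discarded, then}
\begin{equation}\label{eq:gv}
|g\cdot v|\le\rho\|g\|_\infty\qquad\text{and}\qquad b_T=0 .
\end{equation}
If $h$ is discarded, then $g\cdot v=-g_k$. If $f_i$ is discarded, then $g\cdot f=-\sqrt r\,g\cdot(e_i-\one_N/r)$, where $\|e_i-\one_N/r\|_1=2(r-1)/r$, and $g\cdot v=\sqrt2\,g\cdot f+g_k$. The inequality follows in both cases. By \eqref{eq:omega}, $\rho(1+\eta)/\sqrt s<1-\eta$, so Lemma \ref{lem:zero} with $J=T$ gives $b_T=0$.

\emph{Step 2. If $\lambda>\bar\lambda$, then $b_T=0$ for every $S$.} Let $y$ be the projection of $\bs-b$ on $e_0^\perp$, a space which is invariant under $H_S$. Since $g_jb_j\ge0$ for all $j$, we have $y'H_Sy=g\cdot y\le\sqrt s\,g\cdot v$. By the Cauchy--Schwarz inequality,
\[
(g\cdot v)^2=(v'H_Sy)^2\le(1+\eta)\,y'H_Sy .
\]
Hence $|g\cdot v|/\sqrt s\le1+\eta<(1-\eta)\lambda$, and Lemma \ref{lem:zero} applies.

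\emph{Step 3. If $\lambda\le\bar\lambda$, $h$ is kept and some $f_i$ is discarded, then $b_k\ne0$.} Otherwise $b\cdot h=0$ by Step 1, so that $g\cdot h\ge a$. With \eqref{eq:gv} this gives
\[
\sqrt s\le\sqrt2\,g\cdot h=g\cdot v+g_k\le(\rho+1)\omega,
\]
which contradicts \eqref{eq:omega}. When $r=1$, the only $f_i$ is $f$, and the same argument applies with $f$ and $h$ exchanged. Then $b_k\ne0$ whenever exactly one of them is kept, which gives the bound used in Section \ref{sec:num}.

\emph{Step 4. If $\lambda\le\bar\lambda$, $h$ is discarded and the number $X$ of kept $f_i$ is at least $3\sqrt r$, then $b_k\ne0$.} Suppose that $b_k=0$. By Step 1, the projection of $\bs-b$ on the invariant space $\mathcal M$ is $y=af-b_N$. Since $g\cdot h=0$, we have $|g\cdot f|=\sqrt2|g_k|\le\sqrt2(1+\eta)\lambda$. From
\[
0\le y'H_Sy=g\cdot y\le a\,g\cdot f-(1-\eta)\lambda\|b_N\|_1
\]
we get $\|b_N\|_1\le\sqrt2\,a\bar\lambda$. Next, $f\cdot f_i=r^{-1/2}$ and $f\cdot\bar e=0$, so that $f'H_Sf\ge X/r$. Let $c_i\in[0,1+\eta]$ be the eigenvalue of $H_S$ for $f_i$. Then, for $i\in N$,
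\[
|f'H_Se_i|=\frac1{\sqrt r}\Big|c_i-\frac1r\sum_{l\in N}c_l\Big|\le\frac{1+\eta}{\sqrt r}.
\]
Consequently $\sqrt2\,\omega\ge g\cdot f=f'H_Sy\ge aX/r-\sqrt2\,a\omega/\sqrt r$. As $r\le s/5$, this yields the contradiction
\[
X\le\omega\Big(\frac{2r}{\sqrt s}+\sqrt{2r}\Big)\le\frac54\Big(\frac2{\sqrt5}+\sqrt2\Big)\sqrt r<3\sqrt r .
\]

\subsubsection{Counting the subsamples}

Let $S$ be uniform among the sets of size $m$. Denote by $\Omega_0$ the event that $h$ is kept, and by $\Omega_1\subset\Omega_0$ the event that $h$ and all the $f_i$ are kept. By Step 1,
\[
\max_{j\in T}\Pi_j\le\mathbb P(\Omega_1)\le(1-\delta)^{r+1}.
\]
Together with Step 2, this proves (i), and also (ii) for $\lambda>\bar\lambda$.

Let $\lambda\le\bar\lambda$. We have $\mathbb P(\Omega_1\mid\Omega_0)\le((m-1)/(d-1))^r\le e^{-s\delta/16}$. The middle term is at most $1/2$ if $m\le(d+1)/2$, and the last one is at most $1/2$ if $s\delta\ge12$. In both cases Step 3 gives $\Pi_k\ge\mathbb P(\Omega_0\setminus\Omega_1)\ge\mathbb P(\Omega_1)$, which proves (ii).

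By Steps 3 and 4, $1-\Pi_k\le\mathbb P(\Omega_1)+\mathbb P(X<3\sqrt r)$. If $\delta\le2/3$, then $X$ is a hypergeometric count based on $r$ draws with mean at least $r/3$. For $r\ge324$ we have $3\sqrt r\le r/6$, so $\mathbb P(X<3\sqrt r)\le e^{-r/18}$. For every $r$ we thus have $1-\Pi_k\le e^{-r\delta}+e^{18-r/18}$, which proves (iii).\qed

\subsection{Proof of Theorem \ref{th:sphere}}

Let $J=\{1,\dots,p\}$ and $v=\bs_J/\|\bs_J\|$. Since $s\ge2$, we can choose $\eta>0$ with $(1+\eta)\|v\|_\infty<1-\eta$. By Proposition \ref{prop:sphere}, two vectors of the basis of Lemma \ref{lem:kkt} span $\mathcal L=\operatorname{span}(e_0,v)$. They are orthonormal, so we may label them $u_1,u_2$ with $|u_1\cdot v|\le|u_1\cdot e_0|$.

If $u_2$ is discarded, the projection of $g$ on $\mathcal L$ is a multiple of $u_1$. Hence $|g\cdot v|\le|g_0|\le(1+\eta)\lambda$, and Lemma \ref{lem:zero}, with $\mathcal E=\mathcal L^\perp$, gives $b_J=0$. This happens for a fraction $\delta$ of the subsamples.

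Finally, for each inactive covariate $j$, the vector $e_j\in\mathcal L^\perp$ is an eigenvector of $H$. Thus $H_{A^cA}=0$ and $\alpha=1$ if $\bs_0\ne0$.\qed

\subsection{Proof of Theorem \ref{th:bp}}

We build a dual certificate, in the sense of \cite{Fuchs}, by a random walk which examines the rows in turn and occasionally refuses to discard one. We show that it refuses $O(s)$ times on average and conclude by a change of measure. Walks which freeze the coordinates approaching a constraint and move orthogonally to them come from discrepancy theory, see \cite{LM,BDGL}.

\subsubsection{Definition of the walk}

Let $\sigma$ and $A$ be the sign vector and the support of $\beta$. Start from $z^{(0)}=\sigma$ and from the empty set $D_0$ of discarded indices. Given $z^{(i)}$ and $D_i$, put $F_i=\{j:|z^{(i)}_j|\ge1/2\}$, and let $P_i$ be the orthogonal projection on
\[
V_i=\{w:\ w_j=0\text{ for }j\in F_i,\ \ w\cdot u_l=0\text{ for }l\in D_i\}.
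\]
At step $i=1,\dots,d$, put $a_i=z^{(i-1)}\cdot u_i$. We call $i$ \emph{protected} if
\begin{equation}\label{eq:protect}
a_i^2>1/42\qquad\text{or}\qquad\|P_{i-1}u_i\|^2<6/7.
\end{equation}
A protected index is kept, and $z^{(i)}=z^{(i-1)}$. Otherwise, let $w^{(i)}=P_{i-1}u_i/\|P_{i-1}u_i\|^2$, so that
\[
w^{(i)}\in V_{i-1},\qquad w^{(i)}\cdot u_i=1,\qquad\|w^{(i)}\|^2\le7/6 .
\]
With probability $\delta$, discard $i$ and put $\xi_i=-1$. With probability $1-\delta$, keep $i$ and put $\xi_i=\delta/(1-\delta)$. In both cases, set
\[
z^{(i)}=z^{(i-1)}+\xi_ia_iw^{(i)} .
\]
The variable $\xi_i$ is centred, with $|\xi_i|\le3$ and variance $\delta/(1-\delta)\le3$.

\subsubsection{Every outcome gives exact recovery}

The coordinates in $F_{i-1}$ do not move at step $i$. Hence the sets $F_i$ increase from $F_0=A$, and the spaces $V_i$ decrease. Each step has length at most $3\sqrt{(1/42)(7/6)}=1/2$, so a coordinate which moves ends in $(-1,1)$. When $i$ is discarded, $z^{(i)}\cdot u_i=0$, and all the later steps are orthogonal to $u_i$. The final vector $z=z^{(d)}$ thus satisfies
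\[
z_A=\sigma_A,\qquad|z_j|<1\quad(j\notin A),\qquad z\cdot u_l=0\quad(l\in D_d).
\]

Let $b$ be feasible for \eqref{eq:bp}, where $S$ is the complement of $D_d$. Then $b-\beta=\sum_{l\in D_d}c_lu_l$, so that $\|b\|_1\ge z\cdot b=z\cdot\beta=\|\beta\|_1$. Equality forces $b-\beta$ to be supported in $A$. In that case, suppose that $b\ne\beta$ and let $i$ be the largest index with $c_i\ne0$. Then $w^{(i)}\cdot(b-\beta)=c_i\neq0$, although $w^{(i)}$ vanishes on $A$. Therefore $\beta$ is the unique solution.

\subsubsection{Few indices are protected}

Let $\Phi_i=\sum_{l>i}(z^{(i)}\cdot u_l)^2$, so that $\Phi_0\le s$ and $\Phi_d=0$. If $i$ is protected, then $\Phi_i=\Phi_{i-1}-a_i^2$. Otherwise $\sum_{l>i}(w^{(i)}\cdot u_l)^2\le\|w^{(i)}\|^2-1\le1/6$, and the conditional expectation of $\Phi_i$ given the previous steps is at most $\Phi_{i-1}-a_i^2+3a_i^2/6$. Summing over $i$ gives
\[
\E\sum_{i=1}^da_i^2\le2s .
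\]
The first condition in \eqref{eq:protect} thus holds for at most $84s$ indices on average.

Since $(z^{(i)})$ is a martingale, $\E\|z-\sigma\|^2\le3\cdot\frac76\cdot2s=7s$. Each element of $F_d\setminus A$ contributes at least $1/4$ to $\|z-\sigma\|^2$, so $\E|F_d|\le29s$. An index $i$ satisfying the second condition in \eqref{eq:protect} is not in $D_d$ and, as $V_d\subset V_{i-1}$, satisfies $\|(I-P_d)u_i\|^2>1/7$. On the other hand,
\[
\sum_{i\notin D_d}\|(I-P_d)u_i\|^2=\operatorname{rank}(I-P_d)-|D_d|\le|F_d| .
\]
There are thus at most $7|F_d|$ such indices. The number $\mathcal N$ of protected indices therefore satisfies $\E\mathcal N\le84s+203s\le300s$.

\subsubsection{Change of measure}

The set $D_d$ determines the whole walk, by induction on the steps, and hence determines $\mathcal N$. A possible outcome $D$ has probability $\delta^{|D|}(1-\delta)^{d-|D|-\mathcal N}$ for the walk, and probability $\delta^{|D|}(1-\delta)^{d-|D|}$ under independent discarding. Summing over these outcomes and using Jensen's inequality, we find that the probability of exact recovery is at least
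\[
\E\big[(1-\delta)^{\mathcal N}\big]\ge(1-\delta)^{\E\mathcal N}\ge(1-\delta)^{300s}.
\]
This proves the theorem.\qed

\subsection{Proof of Theorem \ref{th:pos}}

We prove a deterministic statement: there is $\lambda_0>0$ such that (i) and (ii) hold whenever $0<\lambda\le\lambda_0$ and $\Delta:=\|\widehat H-H\|+\|\widetilde\beta-\bs\|\le\lambda_0\lambda$. This suffices, since $\Delta_n=o_P(\lambda_n)$.

If the statement were false, there would be a sequence of counterexamples with $\lambda\to0$ and $\Delta/\lambda\to0$. Passing to a subsequence, we may suppose that $m$ is fixed and that $(\widehat\Lambda_i,\widehat u_i)_i$ converges to an eigendecomposition $(\Lambda_i,u_i)_i$ of $H$. Then $\widehat H_S\to H_S$ for every $S$. We show that both conclusions eventually hold along such a sequence.

\subsubsection{Proof of (i)}

Call a set of indices \emph{removable} if $\bs$ is the unique solution of \eqref{eq:bp}, with $\beta=\bs$, once this set is discarded. By \eqref{eq:basic}, the minimizers of \eqref{eq:lasso} are bounded, and each of their limit points is feasible for \eqref{eq:bp} with $\ell_1$ norm at most $\|\bs\|_1$. If the complement of $S$ is removable, then $\widehat\beta^S(\lambda)\to\bs$, so all the active covariates are eventually selected.

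It remains to bound the fraction $\pi_l$ of the sets of size $l=d\delta$ which are removable. Subsets of removable sets are removable, so $\pi_l$ is non-increasing in $l$, and $\pi_0=1$. Let $l_0=\lfloor2d/3\rfloor$. We apply Theorem \ref{th:bp} with discarding probability $3/4$ and sparsity $|A|\le2s$. With Hoeffding's inequality, it gives
\[
4^{-600s}\le\pi_{l_0}+\mathbb P\big(\operatorname{Bin}(d,3/4)<l_0\big)\le\pi_{l_0}+e^{-d/72}.
\]
Thus $\pi_{l_0}\ge4^{-601s}$ if $p\ge Cs$ with $C$ large enough.

For $1\le l\le l_0$, we use a standard argument on monotone families, in the spirit of \cite{BT}. The union of $\lfloor l_0/l\rfloor$ independent uniform sets of size $l$, completed at random to size $l_0$, is uniform. If it is removable, so is each of these sets. Hence $\pi_l^{\lfloor l_0/l\rfloor}\ge\pi_{l_0}$. Since $\lfloor l_0/l\rfloor\ge d/(4l)$, we obtain $\pi_l\ge4^{-2404s\delta}$.

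\subsubsection{Proof of (ii)}

Let $\Lambda_{\max}$ be the largest eigenvalue of $H$, and put
\[
y=H_{AA}^{-1/2}\sigma_A,\qquad Q=I-H_{AA}^{-1/2}(H_S)_{AA}H_{AA}^{-1/2}.
\]
The matrix $Q$ is positive semidefinite and its average over $S$ is $\delta I$. Moreover $\Lambda_{\max}\|y\|^2\le K|A|$. By Markov's inequality,
\begin{equation}\label{eq:good}
\operatorname{tr}Q+\Lambda_{\max}\alpha^{-2}\,y'Qy<1
\end{equation}
except for a fraction at most $(1+K/\alpha^2)|A|\delta$ of the subsamples.

Fix $S$ satisfying \eqref{eq:good}, so that $(H_S)_{AA}$ is invertible. Let $U$ be the matrix of the columns of $H^{1/2}$ indexed by $A$, and let $P_S=\sum_{i\in S}u_iu_i'$. The vectors
\[
w=UH_{AA}^{-1}\sigma_A,\qquad w_S=P_SU(H_S)_{AA}^{-1}\sigma_A
\]
satisfy $U'w=U'w_S=\sigma_A$, so $w_S-w$ is orthogonal to $w$. Therefore
\[
\|w_S-w\|^2=y'\big[(I-Q)^{-1}-I\big]y\le\frac{y'Qy}{1-\operatorname{tr}Q}<\frac{\alpha^2}{\Lambda_{\max}} .
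\]
Since $\|(H^{1/2}w)_{A^c}\|_\infty=1-\alpha$, it follows that
\begin{equation}\label{eq:ic}
\|(H_S)_{A^cA}(H_S)_{AA}^{-1}\sigma_A\|_\infty=\|(H^{1/2}w_S)_{A^c}\|_\infty<1 .
\end{equation}

We conclude by the primal--dual construction of \cite{Wai}. Let $b_{A^c}=0$ and
\[
b_A=\bs_A+(\widehat H_S)_{AA}^{-1}\big\{[\widehat H_S(\widetilde\beta-\bs)]_A-\lambda\sigma_A\big\}.
\]
Then $b\to\bs$, so $b$ eventually has sign vector $\sigma$. The vector $\widehat g=\widehat H_S(\widetilde\beta-b)$ satisfies $\widehat g_A=\lambda\sigma_A$. As $\Delta/\lambda\to0$, \eqref{eq:ic} shows that eventually $\|\widehat g_{A^c}\|_\infty<\lambda$. Hence $b$ minimizes \eqref{eq:lasso}. All the minimizers share the same vector $\widehat g$, so they are supported in $A$, where the criterion is strictly convex. The minimizer is thus unique.\qed

\subsection{Proofs of Propositions \ref{prop:reg} and \ref{prop:sphere}}

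\subsubsection{Proof of Proposition \ref{prop:reg}}

\emph{Moments.} Put $B_t=Y_t/\mu_t$. Since $\gs\ge0$, we have $\mu_t\ge\underline\mu$. A Poisson variable $Y$ of mean $\mu$ satisfies $\E Y^l=\mu\E(Y+1)^{l-1}$. By induction, Minkowski's inequality and the inequality of the means, $\|Y\|_{L^l}\le\mu+(l-1)/2$. Hence, for $a\ge0$,
\[
\E[B_t^5\mid\mathcal G_t]\le(1+2/\underline\mu)^5,\qquad
\E[e^{aB_t}\mid\mathcal G_t]=e^{\mu_t(e^{a/\mu_t}-1)}\le e^{\underline\mu(e^{a/\underline\mu}-1)} .
\]
By the second bound and \eqref{eq:model}, all the moments of $\mu_t$ and $Y_t$ are bounded uniformly in $t$. Choose $\epsilon\in(0,1)$ with $e^\epsilon\gs(1+2/\underline\mu)<1$, and define
\[
R_1=1,\qquad R_{t+1}=1+B_t+e^\epsilon\gs B_tR_t .
\]
As $R_t$ is $\mathcal G_t$-measurable, the first bound gives $\sup_t\|R_t\|_{L^5}<\infty$. In the same way, with $\bar x=\operatorname{ess\,sup}\|x_1\|$,
\begin{equation}\label{eq:Wdot}
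\dot W_{t+1}=x_{t+1}-\gs B_t\dot W_t,\qquad\sup_t\|\dot W_t\|_{L^5}\le\frac{\bar x}{1-\gs(1+2/\underline\mu)} .
\end{equation}

\emph{Regeneration.} If $Y_t=0$, then $R_{t+1}=1$ and $W_{t+1}(\theta)=\beta'x_{t+1}-\gamma$ for all $\theta$. Cut the series after each zero. The blocks are independent, and all but the first are distributed as the first block of the model started from $E_0=-1$. The bounds above hold for either starting value.

Given $\mathcal G_t$, we have $B_t\le2$ with probability at least $1/2$, and then $\mu_{t+1}$ is bounded by a constant. Thus $\mathbb P(Y_{t+1}=0\mid\mathcal G_t)$ is bounded away from zero, and the length $\tau$ of a block has a geometric tail. Numbering the times of a block from $1$, put
\[
\bar R=\sum_{t\le\tau}R_t,\qquad\bar Y=\sum_{t\le\tau}(Y_t+\mu_t).
\]
By the inequalities of Minkowski and H\"older, $\bar R\in L^a$ for all $a<5$, and $\bar Y$ has moments of all orders.

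\emph{Derivatives.} The functions $D_t(\theta)=W_t(\theta)-W_t(\theta^\star)$ are entire on $\mathbb C^{d+1}$, and
\[
D_{t+1}=(\beta-\bs)'x_{t+1}+(\gamma-\gs)(B_te^{-D_t}-1)+\gs B_t(e^{-D_t}-1).
\]
Let $C_1=\bar x+3$. At the first time of a block, $|D_t|\le C_1\|\theta-\theta^\star\|$. If $|D_t|\le\epsilon$, then
\[
|D_{t+1}|\le C_1\|\theta-\theta^\star\|(1+B_t)+e^\epsilon\gs B_t|D_t| .
\]
By induction, $|D_t|\le C_1\|\theta-\theta^\star\|R_t\le\epsilon$ throughout the block, on the complex ball of centre $\theta^\star$ and radius $\epsilon/(C_1\bar R)$. On this ball $|\ell_t(\theta)-\ell_t(\theta^\star)|\le2(Y_t+\mu_t)$. We apply Cauchy's estimates on the ball of half this radius. Up to constants, the derivatives of order $l\in\{1,2,3\}$ of $W_t$ are bounded there by $\bar R^l$, and the sum over the block of the moduli of those of $\ell_t$ is bounded by $\bar Y\bar R^l$. This last variable is in $L^2$ for $l\le2$ and in $L^1$ for $l=3$.

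The maximum of $\bar R$ over the first $n$ blocks is $O_P(n^{1/4})$. With high probability, the segment from $\theta^\star$ to $\theta^{(0)}$ thus lies in all the half-balls. On this segment the second and third derivatives of $L/n$ are uniformly $O_P(1)$. Hence the gradient and the Hessian of $L/n$ change by $O_P(n^{-1/2})$ between $\theta^\star$ and $\theta^{(0)}$.

\emph{Conclusion.} At $\theta^\star$, writing $\ddot W_t$ for the Hessian of $W_t$ in $\beta$,
\[
\frac{\partial\ell_t}{\partial\beta}=(Y_t-\mu_t)\dot W_t,\qquad
-\frac{\partial^2\ell_t}{\partial\beta\,\partial\beta'}=\mu_t\dot W_t\dot W_t'-(Y_t-\mu_t)\ddot W_t .
\]
For each of the three terms, the sum of its norms over a block is in $L^2$. Its average over $t\le n$ therefore equals its mean block sum divided by $\E\tau$, up to $O_P(n^{-1/2})$. This follows from Kolmogorov's maximal inequality for the centred block sums, the first and last blocks contributing $O_P(\sqrt n)$ to the sum.

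The terms containing $Y_t-\mu_t$ have centred block sums, because $\dot W_t$, $\ddot W_t$ and the event $\{\tau\ge t\}$ are $\mathcal G_t$-measurable. So the gradient of $L/n$ in $\beta$ at $\theta^{(0)}$ is $O_P(n^{-1/2})$, and $\widehat H=H+O_P(n^{-1/2})$ with
\[
H=\frac1{\E\tau}\,\E\sum_{t\le\tau}\mu_t\dot W_t\dot W_t' .
\]
The first term of the sum is at least $\underline\mu\,x_1x_1'$, so $H$ is positive definite and (R) follows. The averages of $\mu_t\dot W_t\dot W_t'$ tend to $H$ in probability and are bounded in $L^2$ by \eqref{eq:Wdot}, which gives \eqref{eq:H}.\qed

\subsubsection{Proof of Proposition \ref{prop:sphere}}

Write $\bs=\bs_0e_0+\vartheta v$, where $\vartheta>0$ and $v$ is a unit vector orthogonal to $e_0$. By compactness, it suffices to show that the conclusion eventually holds along any sequence of parameters with $\gs\to\gamma\in[0,\bar\gamma]$ and $\gs e^{-\bs_0}\to0$. Along such a sequence $\gs/\underline\mu\to0$, so Proposition \ref{prop:reg} eventually applies and the bound in \eqref{eq:Wdot} is uniform.

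An orthogonal map $O$ fixing $\mathcal L$ pointwise can be applied to all the $x_t$ without changing the law of the data, and it changes $\dot W_t$ into $O\dot W_t$. By \eqref{eq:H}, $H$ commutes with all such maps. Hence $H$ preserves $\mathcal L$ and acts on $\mathcal L^\perp$ as a scalar $\Lambda$. It remains to show that $\det(H|_{\mathcal L}-\Lambda I)\ne0$, for then every eigenvector lies in $\mathcal L$ or in $\mathcal L^\perp$.

Let $Z_1=0$ and $Z_{t+1}=\gs(B_t-1)$. For real $a$,
\[
0\le\log\E[e^{aZ_{t+1}}\mid\mathcal G_t]=\mu_t\Big(e^{a\gs/\mu_t}-1-\frac{a\gs}{\mu_t}\Big)\le\frac{(a\gs)^2}{2\underline\mu}\,e^{|a|\gs/\underline\mu}\longrightarrow0 .
\]
Thus $Z_t\to0$ and $e^{Z_t}\to1$ in every $L^l$, uniformly in $t$. Since $\dot W_{t+1}=x_{t+1}-\gs\dot W_t-Z_{t+1}\dot W_t$, it follows from \eqref{eq:Wdot} and H\"older's inequality that
\[
\sup_t\Big\|\dot W_t-\sum_{l=0}^{t-1}(-\gs)^lx_{t-l}\Big\|_{L^4}\longrightarrow0 .
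\]

Let $\zeta=v\cdot x_1$, let $\xi$ be the coordinate of $x_1$ along a unit vector of $\mathcal L^\perp$, and let $\widetilde\E$ be the expectation with density proportional to $e^{\vartheta\zeta}$. Put
\[
\psi=\frac1{1+\gamma},\qquad\nu=\frac{\gamma^2}{1-\gamma^2},\qquad c_0=\widetilde\E\xi^2,\qquad\chi=\widetilde\E\zeta^2-c_0 .
\]
We have $\mu_t=\exp(\bs_0+\vartheta\,v\cdot x_t+Z_t)$. By \eqref{eq:H} and the independence of the $x_t$, the matrix $H/(e^{\bs_0}\E e^{\vartheta\zeta})$ therefore converges. Its limit acts on $\mathcal L^\perp$ as $c_0+\nu$, and on $\mathcal L$, in the basis $(e_0,v)$, as
\[
\begin{pmatrix}\psi^2&\psi\,\widetilde\E\zeta\\ \psi\,\widetilde\E\zeta&c_0+\chi+\nu\end{pmatrix}.
\]

Invariance under the rotations of the plane $(\zeta,\xi)$, applied to the function $\xi\varphi(\zeta)$, gives $\E[\zeta\varphi(\zeta)]=\E[\xi^2\varphi'(\zeta)]$ for smooth $\varphi$. Taking $\varphi(\zeta)=e^{\vartheta\zeta}$ and $\varphi(\zeta)=\zeta e^{\vartheta\zeta}$, we get
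\[
\widetilde\E\zeta=\vartheta c_0,\qquad\chi=\vartheta\,\widetilde\E[\xi^2\zeta].
\]
The symmetry $\zeta\mapsto-\zeta$ shows that $\chi\ge0$. Since $|\zeta|<\sqrt p$ almost surely, $\chi<\vartheta\sqrt p\,c_0$. Finally $\widetilde\E\zeta^2+(p-1)c_0=p$, so that $1-c_0=\chi/p$. As $\psi\le1$ and $\nu\ge0$, the limit of the normalized determinant is
\[
(\psi^2-c_0-\nu)\chi-\psi^2\vartheta^2c_0^2\le\psi^2\big[(1-c_0)\chi-\vartheta^2c_0^2\big]=\psi^2\Big[\frac{\chi^2}p-\vartheta^2c_0^2\Big]<0 .
\]
The determinant is thus eventually non-zero.\qed

\end{document}
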